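# The Price of Label Noise in Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random label flips do not prevent consistent classification, even when their rate is unknown. We ask whether this remains true when the classifier must also resist perturbations of its test inputs. It does not: no learner, and hence no surrogate loss, is adversarially consistent at two different noise rates. We then determine exactly what is possible. For a constant unknown rate, we give a necessary and sufficient condition for a risk guarantee to be attainable. If $R^*$ is the optimal robust risk on clean data, then risk $R^*+(R^*)^2$ is attainable, and a quadratic term is unavoidable. The best approximation factor is $(1+\sqrt3)/2$ in probability and $(1+\sqrt2)/2$ in expectation. For instance-dependent rates bounded by $\bar\rho$, the best factors are $(1+\bar\rho)/(1-\bar\rho)$ and $1/(1-\bar\rho)$, and we also find the best factors under distribution-free sample bounds. The upper bounds hold for every VC class with arbitrary perturbation sets, and the matching lower bounds hold for halfspaces.

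**Keywords:** adversarial robustness, label noise, consistency, approximation factor

## 1 Introduction

A classifier may face corruption at two stages. Its training labels may be flipped at random, and its test inputs may be perturbed by an adversary. Each difficulty can be overcome on its own. Symmetric flips leave the Bayes classifier unchanged, and suitable losses tolerate them without knowing their rate (Ghosh et al., 2015; van Rooyen et al., 2015). With clean labels, every VC class is robustly learnable (Montasser et al., 2019), and the adversarially consistent margin losses have been characterized (Frank and Niles-Weed, 2023).

The two remedies do not simply combine. The symmetric losses used against label noise are not calibrated for the robust 0-1 loss (Bao et al., 2020). This excludes one family of losses, but says nothing about other losses or about learners that try to infer the noise from the data. To our knowledge, the underlying question has remained open. *Can the optimal robust risk be reached from labels corrupted at an unknown rate, and if not, how close can a learner get?*

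We answer both parts for binary labels. The optimum cannot be reached, even if the learner knows that the rate takes one of two given values. The reason is that noise shrinks the visible benefit of a correct prediction but leaves the cost of an unstable prediction unchanged. Weighing one against the other requires the noise rate, which the data do not identify.

For constant rates, we characterize all attainable guarantees of the form "risk at most $G_\rho(R^*)$ when the true rate is $\rho$". A family of distributions on three points turns out to be the only obstruction. We also treat rates that vary with the input. Table 1 lists the resulting optimal factors. Without an adversary, all entries in its first two rows equal $1$.

| Unknown noise rate, at most $\bar\rho<1/2$ | In probability | In expectation |
|---|---|---|
| Constant | $\bar\rho+\sqrt{1-\bar\rho+\bar\rho^2}$ | $\frac12\big(1+\frac1{\sqrt{1-\bar\rho}}\big)$ |
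| Instance-dependent | $\frac{1+\bar\rho}{1-\bar\rho}$ | $\frac1{1-\bar\rho}$ |
| Instance-dependent, distribution-free sample size | $\frac1{1-2\bar\rho}$ | $\frac{1-\bar\rho}{1-2\bar\rho}$ |

*Table 1: The smallest $C$ for which clean robust risk $CR^*+o(1)$ is attainable. The first row is the same with or without a distribution-free sample size.*

Sections 2 and 3 set up the problem, Section 4 discusses earlier work, and Section 5 introduces our tools. Sections 6 and 7 give the two halves of the characterization, which Section 8 applies to specific guarantees and methods. Section 9 covers instance-dependent noise, and Section 10 concludes. The main text contains sketches, and complete proofs are in the appendices.

## 2 Notation

Inputs lie in $\mathbb R^d$ and labels in $\{\pm1\}$. We write a distribution as $P=(\mu,\eta)$, where $\mu$ is the input marginal and $\eta(x)=P(Y=+1\mid X=x)$. We set $t_+=\max\{t,0\}$ and $\operatorname{sign}(0)=+1$, and $\operatorname{clip}$ denotes projection onto $[0,1]$.

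Each input $x$ has a perturbation set $U(x)\ni x$. The *verdict* of a classifier $h:\mathbb R^d\to\{\pm1\}$ at $x$ is
$$h^U(x)=\begin{cases}\sigma&\text{if } h\equiv\sigma \text{ on } U(x),\\ 0&\text{if } h \text{ takes both values on } U(x).\end{cases}$$
The robust risk is $R_P(h)=P(h^U(X)\ne Y)$. Given a class $\mathcal H$, we put $R_P^*=\inf_{h\in\mathcal H}R_P(h)$. The risk of a mixture of classifiers is the average of their risks.

We speak of *ball perturbations* when $U(x)$ is the closed ball of radius $\gamma>0$ around $x$ in some norm. Verdicts of Borel classifiers are then universally measurable. For general $U$, we assume as usual that the verdicts and learning rules involved are measurable.

## 3 Robust Classification from Noisy Labels

For a rate function $\rho:\mathbb R^d\to[0,1/2)$, let $P^\rho$ be the distribution obtained by drawing $(X,Y)\sim P$ and flipping $Y$ with probability $\rho(X)$. Until Section 9, the rate is a constant from a known set $N\subseteq[0,1/2)$.

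A learner maps $n$ independent examples from $P^\rho$ to a classifier $\hat h_n$. It may be randomized and improper. It knows $\mathcal H$, $U$ and $N$, but not $P$ or $\rho$. It is evaluated by the clean risk $R_P(\hat h_n)$, and $P$ is arbitrary.

Two statistics describe the effect of noise: the unstable mass $b(h)=\mu(h^U=0)$ and the correlation $c_P(h)=\mathbb E_P[Yh^U(X)]$.

**Proposition 1.** *For every $h$, we have $|c_P(h)|\le1-b(h)$ and $b(h)\le R_P(h)$. For every constant rate $\rho$,*
$$R_P(h)=\tfrac12\big(1+b(h)-c_P(h)\big),\qquad c_{P^\rho}(h)=(1-2\rho)\,c_P(h),\tag{1}$$
*and therefore*
$$R_{P^\rho}(h)=\rho+(1-2\rho)R_P(h)+\rho\, b(h).\tag{2}$$

Without an adversary, $b=0$ and noise preserves the ranking of classifiers. With one, the last term of (2) can change the ranking.

**Definition 2.** A *guarantee* is a family $G=(G_\rho)_{\rho\in N}$ of continuous nondecreasing functions on $[0,\infty)$ with $G_\rho(r)\ge r$. Let $\Delta_n=R_P(\hat h_n)-G_\rho(R^*_P)$. A learner *attains $G$ in probability* if $\mathbb E(\Delta_n)_+\to0$ for all $P$ and all $\rho\in N$. It *attains $G$ in expectation* if $(\mathbb E\Delta_n)_+\to0$ for all $P$ and all $\rho\in N$. It does so *uniformly* if, for each $\rho$, the convergence is uniform in $P$.

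Consistency corresponds to $G_\rho(r)=r$, and *factor $C$* to $G_\rho(r)=Cr$. Our positive results apply in two settings.

- **(A)** The pair $(\mathcal H,U)$ is robustly learnable from clean realizable data. That is, for each $\varepsilon>0$ there are $m$ and a map $\mathcal A$ such that $\mathbb E_{S\sim Q^m}R_Q(\mathcal A(S))\le\varepsilon$ whenever some $h\in\mathcal H$ has $R_Q(h)=0$.
- **(B)** The perturbations are balls, and $\mathcal H$ is any class of Borel classifiers, possibly all of them.

Montasser et al. (2019) proved that (A) holds for every class of finite VC dimension and every $U$.

## 4 Related Work

Learning under random label flips goes back to Angluin and Laird (1988). When the rates are known, any loss can be debiased (Natarajan et al., 2013), and dividing the correlation in (1) by $1-2\rho$ is an instance of this. Unknown rates can be identified under irreducibility assumptions on the clean distribution (Scott et al., 2013). We make no such assumption. In ordinary classification with symmetric flips none is needed, even for instance-dependent rates (Menon et al., 2018; Cannings et al., 2020). Zhu et al. (2024) show that ignoring the noise is nearly minimax optimal in a broader non-adversarial model.

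Adversarial calibration and consistency have been studied with clean labels by Bao et al. (2020), Awasthi et al. (2021), Meunier et al. (2022), and Frank and Niles-Weed (2023). The split of the robust risk into an error term and a boundary term appears in Zhang et al. (2019) and Bungert et al. (2023). Our Theorem 10 uses an idea of Bao et al.: the label-even part of a loss must be larger on unstable predictions than on stable ones. The role of the even part under label noise is discussed by van Rooyen et al. (2015) and Patrini et al. (2016).

Fewer works consider both corruptions. Montasser et al. (2020) give an efficient robust learner under random flips when a halfspace separates the clean data with a margin. Sanyal et al. (2021) and Paleka and Sanyal (2023) show that interpolating noisy labels causes adversarial vulnerability. Jana and Ghosh (2026) propose one training objective aimed at both corruptions. These results concern realizable data or particular methods, whereas ours cover all distributions and all learners.

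We borrow several techniques. Building a finite candidate set from a realizable learner is the reduction of Hopkins et al. (2022). Optimizing at the midpoints of uncertainty intervals is a standard device in minimax regret (Kasperski and Zieliński, 2006), and rounding a score at a random level is the coarea argument used by Bungert et al. (2023). The limiting factors $3$ and $2$ in the second row of Table 1 have analogues in density estimation (Bousquet et al., 2019) and in voting between two alternatives (Anshelevich and Postl, 2017). Blanc (2026) uses mixtures of majority votes to obtain optimal error under malicious noise.

## 5 Candidate Sets and Compatible Guarantees

Our learners first reduce $\mathcal H$ to a finite set. This step uses no labels, so noise does not affect it.

**Lemma 3.** *Assume (A) or (B). For each $k$, there are integers $M_k,L_k$ and a rule that turns $M_k$ independent points from $\mu$ into a set $\mathcal G_k$ of at most $L_k$ classifiers, including both constants, such that for every $P$,*
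$$\mathbb E\Big(\min_{g\in\mathcal G_k}R_P(g)-R_P^*\Big)_+\to0\qquad(k\to\infty).$$
*Under (A), the convergence is uniform in $P$.*

Our lower bounds use one configuration for ball perturbations. Take a unit vector $e$ and a linear functional $\lambda$ of dual norm $1$ with $\lambda(e)=1$. Put
$$x_j=\tfrac32\gamma j\,e\quad(j=-1,0,1),\qquad h_0=\operatorname{sign}\circ\lambda,\qquad \mathcal H_3=\{+1,\,-1,\,h_0\}.$$
Then $h_0^U(x_j)=j$, and $U(x_0)$ meets both $U(x_{-1})$ and $U(x_1)$. The class of affine halfspaces, with the constants included, contains $\mathcal H_3$.

The following condition will characterize attainability.

**Definition 4.** For rates $\rho<\rho'$ in $N$ and numbers $0\le\beta\le\alpha\le\frac12$, set
$$\delta=\frac{\rho'-\rho}{1-2\rho},\qquad u=\delta+(1-2\delta)\alpha,\qquad v=\delta+(1-\delta)\beta .$$
A guarantee $G$ is *weakly compatible* if, for every such choice, some $q\in[0,1]$ satisfies
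$$(1-q)\beta+q\alpha\le G_{\rho'}(\beta),\qquad (1-q)v+qu\le G_\rho(u).\tag{3}$$
It is *compatible* if $q$ can always be taken in $\{0,1\}$. Equivalently, for every choice, $\alpha\le G_{\rho'}(\beta)$ or $v\le G_\rho(u)$.

Note that $0<\delta\le\rho'$ and $(1-2\delta)(1-2\rho)=1-2\rho'$. Thus flipping at rate $\delta$ and then at rate $\rho$ is the same as flipping at rate $\rho'$. We will also use
$$v-u=\delta\alpha-(1-\delta)(\alpha-\beta).\tag{4}$$

## 6 No Learner Is Consistent at Two Noise Rates

We begin with the necessity of compatibility.

**Theorem 5.** *Consider ball perturbations and any $\mathcal H\supseteq\mathcal H_3$. A guarantee attained in probability is compatible, and a guarantee attained in expectation is weakly compatible. This holds even for learners that are given $P^\rho$ exactly.*

*Proof (sketch).* Place negative examples at $x_{-1}$, positive examples at $x_1$, and mass $\beta$ with fair labels at $x_0$. A classifier can separate the outer points, which makes it unstable at $x_0$ and costs $\beta$. Otherwise it gives up an outer point and pays at least $\alpha$. After flips at rate $\delta$, these costs become $v$ and $u$. The learner cannot tell whether those flips belong to the clean distribution or to the noise. ∎

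**Corollary 6.** *In the setting of Theorem 5, no learner is consistent if $N$ contains two different rates.*

Indeed, take $G_\rho(r)=r$, $\alpha=\frac12$, and $\beta$ slightly below $\frac12$. Then $v>u$ by (4), so the first inequality in (3) forces $q=0$ and the second forces $q=1$.

A minimizing sequence of a surrogate risk can be chosen from $P^\rho$ alone. Hence no surrogate, whatever its form, is adversarially consistent both on clean labels and at some positive noise rate.

## 7 Every Compatible Guarantee Is Attainable

Theorem 5 compares only two rates at a time, on three points. Our main positive result shows that there is no further obstruction.

**Theorem 7.** *Assume (A) or (B), and let $N\subseteq[0,1/2)$ be arbitrary. Every compatible guarantee is attained in probability, and every weakly compatible guarantee is attained in expectation. Under (A), they are attained uniformly.*

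*Proof (sketch).* Represent each candidate by its noisy correlation and its unstable mass. For each hypothesized rate, (1) makes the clean risk an affine function of this pair. Discard the rates under which some candidate would have risk below its unstable mass. For each remaining rate, the points on the lower convex hull of the candidates that meet the guarantee form an interval. Compatibility implies that any two of these intervals intersect. By Helly's theorem on the line, they all share a point, which the learner outputs. ∎

**Remark.** If $\mathcal H$ is finite and contains both constants, the learner is proper. For compatible $G$, the proof shows that with probability at least $1-\zeta$,
$$R_P(\hat h_n)\le G_\rho(R^*_P+\varepsilon)+\varepsilon,\qquad \varepsilon=\frac{2}{1-2\rho}\sqrt{\frac{2\log(4|\mathcal H|/\zeta)}{n}} .$$
The error $\varepsilon$ depends on the true rate, so $N$ need not be bounded away from $1/2$.

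## 8 Examples

In this section, attainability claims refer to the settings of Theorem 7 and impossibility claims to the setting of Theorem 5. With ball perturbations, both apply to halfspaces and to the class of all Borel classifiers. Calculations are in Appendix C.

### 8.1 Approximation Factors

**Corollary 8.** *Rate-dependent factors $C(\rho)\ge1$ are attainable in probability if and only if*
$$C(\rho)\ge2\delta+\frac{1-\delta}{C(\rho')}\qquad\text{for all }\rho<\rho'\text{ in }N.\tag{5}$$
*For $N=[0,\bar\rho]$, the smallest constant factor is $\bar\rho+\sqrt{1-\bar\rho+\bar\rho^2}$ in probability and $\frac12(1+(1-\bar\rho)^{-1/2})$ in expectation. For $N=[0,1/2)$, these factors are $(1+\sqrt3)/2$ and $(1+\sqrt2)/2$.*

### 8.2 Excess Risk

**Corollary 9.** *The following statements hold for attainment in probability.*

1. *For $N=[0,\bar\rho]$, the guarantee $r+a$ is attainable if and only if $a\ge\bar\rho/(4-2\bar\rho)$.*
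2. *The guarantee $r+r^2$ is attainable for $N=[0,1/2)$.*
3. *For $N=[0,\bar\rho]$ with $\bar\rho>0$, no attainable guarantee satisfies $\sup_\rho G_\rho(r)\le r+r^2/9$ for all small $r$.*

The cost of an unknown constant rate is therefore of second order in $R_P^*$, and it vanishes on realizable problems.

### 8.3 Ignoring the Noise

Plain adversarial training minimizes $R_{P^\rho}$. By (2), this amounts to minimizing $R_P+\frac{\rho}{1-2\rho}b$. Since $0\le b\le R_P$, its population minimizers have factor at most $(1-\rho)/(1-2\rho)$. Putting $C(0)=1$ in (5) shows that no learner that is consistent on clean labels has a better factor at rate $\rho$. Exactness on clean data thus forces the factor to diverge as $\rho\to1/2$. Giving it up allows a factor below $1.37$ at every rate.

### 8.4 Minimizing a Fixed Loss

Consider a real-valued loss $\Lambda(h(x),h^U(x),y)$ chosen independently of the data. On $\pm1$-valued predictors, this form includes supremum-based margin losses, their corrections for a guessed rate, and objectives that add a stability penalty to the ordinary error.

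**Theorem 10.**

1. *For $\Lambda=-y\,h^U(x)$ and any constant rate $\rho$, every minimizer $h$ of $\mathbb E_{P^\rho}\Lambda$ over $\mathcal H$ satisfies $R_P(h)\le2R^*_P$.*
2. *Consider ball perturbations and $\mathcal H=\mathcal H_3$. For every $\Lambda$ and every $r\in(0,1/6]$, there are $P$ with $R_P^*=r$, a constant rate $\rho<1/2$, and a minimizer $h$ of $\mathbb E_{P^\rho}\Lambda$ with $R_P(h)\ge2r$.*

*Proof (sketch of 2).* To beat the factor $2$, the label-even part of $\Lambda$ must penalize instability. Noise shrinks the odd part and preserves the even part, so any such penalty dominates at high rates. ∎

The learner of Theorem 7 does better because it uses the data to decide how heavily to penalize instability.

## 9 Optimal Factors under Instance-Dependent Noise

We now allow any measurable rate function with values in $[0,\bar\rho]$, where $0<\bar\rho<1/2$. This is Massart-type noise applied to an arbitrary clean distribution. Attaining a factor is defined as before, and uniformity now ranges over both $P$ and the rate function.

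**Theorem 11.** *Consider the factors*
$$\frac{1+w}{1-w}\ \text{ in probability},\qquad \frac1{1-w}\ \text{ in expectation}.$$

1. *Under (A) or (B), they are attained with $w=\bar\rho$.*
2. *Under (A), they are attained uniformly with $w=\bar\rho/(1-\bar\rho)$.*

*For ball perturbations and any $\mathcal H$ containing both constants, none of these four factors can be lowered. The lower bounds for part 2 hold even when the clean labels are deterministic.*

*Proof (sketch).* The noisy posterior confines $\eta(x)$ to an interval of length $\bar\rho$. Its average over a cell, which can be estimated at a distribution-free speed, confines the cell average of $\eta$ to an interval of length $\bar\rho/(1-\bar\rho)$. Given intervals of length $w$, optimizing at their midpoints gives the first factor. A minimax argument over weighted votes gives the second. For the lower bounds, overlapping perturbation sets force a classifier to give up one label entirely, and the noise hides which label is more frequent. ∎

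## 10 Conclusion

An unknown rate of label flips costs nothing in ordinary classification, but it rules out adversarial consistency. We characterized the attainable guarantees for constant rates and found the optimal factors for bounded instance-dependent rates. The results are statistical, and our learners are not computationally efficient in general. Efficient versions, multiclass labels, and class-dependent flips are not treated here.

## Appendix A: Useful Lemmas

The two lemmas below involve no sampling. They provide the selection rules for Theorems 7 and 11.

### A.1 Selection for Constant Rates

**Lemma 12.** *Let finitely many points $(c_g,b_g)\in\mathbb R\times[0,1]$ be given, one of which has $b_g=0$ and $c_g\ge0$. Define*
$$r_\rho(g)=\frac12\Big(1+b_g-\frac{c_g}{1-2\rho}\Big),\qquad r_\rho^*=\min_g r_\rho(g).$$
*Call $\rho\in N$ plausible if $r_\rho(g)\ge b_g$ for all $g$. If $G$ is weakly compatible, there is a mixture $\pi$ such that $\mathbb E_{g\sim\pi}r_\rho(g)\le G_\rho(r_\rho^*)$ for every plausible $\rho$. If $G$ is compatible, $\pi$ can be a point mass.*

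*Proof.* Assume that some rate is plausible, since otherwise there is nothing to prove. Every plausible rate has $0\le r^*_\rho\le\frac12$, where the upper bound comes from the distinguished point.

*Two rates.* Let $\rho<\rho'$ be plausible, and let $g$ and $g'$ minimize $r_\rho$ and $r_{\rho'}$, respectively. Because $(1-2\delta)(1-2\rho)=1-2\rho'$, every index $f$ satisfies
$$r_\rho(f)=\delta+(1-2\delta)r_{\rho'}(f)+\delta b_f.\tag{6}$$
Set $\beta=r_{\rho'}^*$ and $\alpha=(r^*_\rho-\delta)/(1-2\delta)$, so that $u=r_\rho^*$. From (6), $b_g\ge0$, and $r_\rho^*\le\frac12$, we get
$$0\le\beta\le r_{\rho'}(g)\le\alpha\le\tfrac12 .$$
Plausibility of $\rho'$ gives $b_{g'}\le\beta$, so (6) also gives $r_\rho(g')\le v$. Take $q$ from (3), and put weight $q$ on $g$ and $1-q$ on $g'$. This mixture meets the required bounds at both $\rho$ and $\rho'$.

*All rates.* Let $Z$ be the convex hull of the points, and let $\psi(c)=\min\{b:(c,b)\in Z\}$. This function is convex and continuous on $[\min_g c_g,\max_g c_g]$. For plausible $\rho$, the set
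$$I_\rho=\Big\{c:\ \tfrac12\Big(1+\psi(c)-\frac c{1-2\rho}\Big)\le G_\rho(r_\rho^*)\Big\}$$
is therefore a compact interval. It is nonempty because $G_\rho(r)\ge r$. Any two of these intervals intersect, since both contain the first coordinate of the mixture found above. Hence the supremum $c^\circ$ of their left endpoints lies in all of them. A mixture with mean $(c^\circ,\psi(c^\circ))$ proves the first claim.

Now suppose $G$ is compatible, and let $F=\{c_g:b_g=\psi(c_g)\}$. A minimizer of $r_\rho$ also minimizes the same affine function over $Z$, so its first coordinate lies in $F$. The finite sets $I_\rho\cap F$ are thus nonempty. They intersect pairwise, because for $q\in\{0,1\}$ the mixture above is itself such a minimizer.

Let $c^\circ\in F$ be the largest of their minima. By pairwise intersection, $\min(I_\rho\cap F)\le c^\circ\le\max(I_\rho\cap F)$ for every plausible $\rho$, so $c^\circ\in I_\rho$. An index $g$ with $(c_g,b_g)=(c^\circ,\psi(c^\circ))$ proves the second claim. ∎

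### A.2 Selection from Posterior Intervals

For a finite set $\mathcal G$ of classifiers, let $\mathcal V(\mathcal G)$ consist of the votes $\operatorname{sign}(\sum_g a_g g-t)$ with real $a_g$ and $t$. It contains $\mathcal G$ and has at most $2^{2^{|\mathcal G|}}$ elements.

**Lemma 13.** *Let $\mu$ have finite support. For each support point, let $J(x)\subseteq[0,1]$ be a closed interval of length at most $w<1$. There are $\hat g\in\mathcal G$ and a mixture $\pi$ on $\mathcal V(\mathcal G)$ such that, for every $\eta$ with $\eta(x)\in J(x)$ and every $g\in\mathcal G$,*
$$R_{(\mu,\eta)}(\hat g)\le\frac{1+w}{1-w}R_{(\mu,\eta)}(g),\qquad R_{(\mu,\eta)}(\pi)\le\frac1{1-w}R_{(\mu,\eta)}(g).$$

*Proof.* Write $R_\eta=R_{(\mu,\eta)}$. Then $R_\eta(h)=\int\ell(h^U,\eta)\,d\mu$, where
$$\ell(+1,t)=1-t,\qquad \ell(-1,t)=t,\qquad \ell(0,t)=1 .$$

*First bound.* Let $m(x)$ be the midpoint of $J(x)$, and let $\hat g$ minimize $R_m$ over $\mathcal G$. For verdicts $\sigma\ne\sigma'$, the difference $\ell(\sigma,\cdot)-\ell(\sigma',\cdot)$ is $2$-Lipschitz, and the sum $\ell(\sigma,\cdot)+\ell(\sigma',\cdot)$ is at least $1$. Since $|\eta-m|\le w/2$,
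$$\ell(\sigma,\eta)-\ell(\sigma',\eta)\le\ell(\sigma,m)-\ell(\sigma',m)+w\big(\ell(\sigma,\eta)+\ell(\sigma',\eta)\big).$$
This also holds for $\sigma=\sigma'$. Integrating with $\sigma=\hat g^U$ and $\sigma'=g^U$ gives $R_\eta(\hat g)-R_\eta(g)\le w(R_\eta(\hat g)+R_\eta(g))$, which is the first bound.

*Second bound.* Risks are affine in $\eta$, so it suffices to consider the finitely many $\eta$ that take an endpoint of each interval. Consider the finite game in which the minimizer picks $h\in\mathcal V(\mathcal G)$, the maximizer picks $(g,\eta)$, and the payoff is $(1-w)R_\eta(h)-R_\eta(g)$. By the minimax theorem, it suffices to answer each distribution over $(g,\eta)$ with an independent random $h$ whose expected payoff is at most $0$.

Let $f=\mathbb E g$. Draw $T$ uniformly from $[-(1-w),1-w]$, and set $h=\operatorname{sign}(f-T)$. Fix a support point $x$, and write $\sigma=g^U(x)$, $\eta=\eta(x)$, $\bar\eta=\mathbb E\eta$, and $p_\pm=\Pr(\sigma=\pm1)$. We will show that
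$$(1-w)\,\mathbb E\,\ell(h^U(x),\eta)\le\mathbb E\,\ell(\sigma,\eta).\tag{7}$$
On $U(x)$ we have $2p_+-1\le f\le1-2p_-$. Consequently,
$$\Pr\big(h^U(x)=\pm1\big)\ge\operatorname{clip}\Big(\frac{p_\pm-w/2}{1-w}\Big).$$

Suppose first that $p_+,p_-\le1-w/2$. By independence, the left side of (7) is at most
$$1-\bar\eta p_+-(1-\bar\eta)p_--w/2.$$
The right side equals
$$1-\bar\eta p_+-(1-\bar\eta)p_--\operatorname{Cov}(\eta,\sigma).$$
The standard deviations of $\eta$ and $\sigma$ are at most $w/2$ and $1$. The covariance is thus at most $w/2$, which gives (7).

Otherwise, by symmetry, assume $p_+>1-w/2$. Then $p_-<w/2$, and $h^U(x)=+1$ almost surely. Put $a=1-\max J(x)$, so that $a\le1-\eta\le a+w$. The quantity $D=\ell(\sigma,\eta)-(1-w)(1-\eta)$ is at least $wa$ when $\sigma=+1$, and it is nonnegative when $\sigma=0$. When $\sigma=-1$,
$$D=1-(2-w)(1-\eta)\ge(1-w)^2-(2-w)a\ge-(2-w)a.$$
Hence $\mathbb ED\ge a\,(wp_+-(2-w)p_-)\ge0$, which is again (7). Integrating (7) over $\mu$ completes the proof. ∎

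## Appendix B: Deferred Proofs

### B.1 Proof of Proposition 1

A zero verdict contributes $0$ to the correlation and $1$ to the risk, which gives the two inequalities. For $\sigma\in\{-1,0,1\}$ and $y\in\{\pm1\}$, we have $\mathbf 1\{\sigma\ne y\}=\frac12(1+\mathbf 1\{\sigma=0\}-y\sigma)$. Flipping preserves $\mu$ and multiplies $\mathbb E[Y\mid X]$ by $1-2\rho$. These facts give (1), and eliminating $c_P(h)$ gives (2). ∎

### B.2 Proof of Lemma 3

Fix $\varepsilon>0$ and $h\in\mathcal H$ with $R_P(h)\le R_P^*+\varepsilon$. Let $W=\{h^U\ne0\}$. Every classifier $g$ satisfies
$$R_P(g)\le R_P(h)+\mu\big(W\cap\{g^U\ne h^U\}\big).\tag{8}$$

*Setting (A).* Take $\varepsilon=1/k$ and the corresponding $m$ and $\mathcal A$. Choose $M_k$ so that a $\mathrm{Binomial}(M_k,\varepsilon)$ variable is at least $m$ with probability at least $1-\varepsilon$. Let $\mathcal G_k$ contain the constants and the outputs of $\mathcal A$ on all labelings of all length-$m$ subsequences of the points.

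If $\mu(W)\le\varepsilon$, the last term of (8) is at most $\varepsilon$ for any $g$. Otherwise, at least $m$ points fall in $W$ with probability at least $1-\varepsilon$. Condition on which points fall in $W$. The first $m$ of them, labeled by $h^U$, are independent draws from the law $Q$ of $(X,h^U(X))$ given $X\in W$. Since $R_Q(h)=0$, the output of $\mathcal A$ on them makes the last term of (8) at most $\varepsilon$ in expectation. In both cases, the expectation in the lemma is at most $3/k$.

*Setting (B).* Enumerate the classifiers whose positive region is a finite union of open boxes with rational corners. Let $\mathcal G_k$ contain the first $k$ of them and the constants.

By inner regularity, there are compact sets $K_\pm\subseteq\{h^U=\pm1\}$ that cover $W$ up to $\mu$-measure $\varepsilon$. Their closed $\gamma$-neighborhoods are compact. They are also disjoint, because $h$ takes opposite values on them. Some finite union of rational boxes therefore contains the neighborhood of $K_+$ and misses that of $K_-$. The corresponding classifier makes the last term of (8) at most $\varepsilon$, and it lies in $\mathcal G_k$ for all large $k$. ∎

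### B.3 Proof of Theorem 5

Fix $\rho,\rho',\alpha,\beta$ as in Definition 4. Define $P'$ by
$$P'(x_{-1},-1)=\alpha-\tfrac\beta2,\qquad P'(x_0,+1)=P'(x_0,-1)=\tfrac\beta2,\qquad P'(x_1,+1)=1-\alpha-\tfrac\beta2,$$
and let $P=(P')^\delta$. Then $P^\rho=(P')^{\rho'}$, so the learner's output has the same law on the instances $(P,\rho)$ and $(P',\rho')$.

Call $h$ *separating* if $h^U(x_{-1})=-1$ and $h^U(x_1)=+1$. The ball $U(x_0)$ meets both outer balls, so a separating classifier has $h^U(x_0)=0$. It follows that $R_{P'}(h)=b(h)=\beta$, and (2) gives $R_P(h)=v$.

A nonseparating classifier errs on an outer atom, which has mass at least $\alpha-\beta/2$ because $\alpha\le\frac12$. It also errs on mass at least $\beta/2$ at $x_0$. Thus $R_{P'}(h)\ge\alpha$, and (2) gives $R_P(h)\ge u$. The constant $+1$ attains both bounds, and $h_0$ is separating. Hence $R^*_{P'}\le\beta$ and $R^*_P\le u$.

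Let $q_n$ be the probability that $\hat h_n$ is nonseparating. Then
$$\mathbb E R_{P'}(\hat h_n)\ge(1-q_n)\beta+q_n\alpha,\qquad \mathbb E R_P(\hat h_n)\ge(1-q_n)v+q_nu.$$
If $G$ is attained in expectation, monotonicity of $G$ shows that any limit point of $(q_n)$ satisfies (3).

Suppose that $G$ is attained in probability and that $\alpha>G_{\rho'}(\beta)$. Every nonseparating output then exceeds the guarantee on $(P',\rho')$ by a fixed positive amount, so $q_n\to0$. Hence $R_P(\hat h_n)=v$ with probability tending to $1$, and $v\le G_\rho(R_P^*)\le G_\rho(u)$. ∎

### B.4 Proof of Theorem 7

First fix a finite set $\mathcal G$ containing the constants. From $n$ noisy examples, compute the empirical means $\hat b_g$ of $\mathbf 1\{g^U(X)=0\}$ and $\hat c_g$ of $Yg^U(X)$. Put
$$\tau=\sqrt{\frac{2\log(4|\mathcal G|/\zeta)}n},\qquad b_g=(\hat b_g-\tau)_+,\qquad c_g=\operatorname{sign}(\hat c_g)\,(|\hat c_g|-\tau)_+ .$$
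Both constants have $b_g=0$, and one of them has $c_g\ge0$. The learner applies Lemma 12 to these points and draws its output from $\pi$. None of these steps uses the true rate $\rho$.

By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every $\hat b_g$ and $\hat c_g$ is within $\tau$ of its mean. On this event $b_g\le b(g)$, and Proposition 1 gives
$$|c_g|\le|c_{P^\rho}(g)|\le(1-2\rho)(1-b(g))\le(1-2\rho)(1-b_g).$$
This says that the true rate is plausible. Moreover, $b_g$ and $c_g$ are within $2\tau$ of $b(g)$ and $c_{P^\rho}(g)$. By (1), $|r_\rho(g)-R_P(g)|\le\varepsilon$ with $\varepsilon=2\tau/(1-2\rho)$. Lemma 12 and monotonicity of $G_\rho$ now give
$$R_P(\pi)\le G_\rho\Big(\min_{g\in\mathcal G}R_P(g)+\varepsilon\Big)+\varepsilon.\tag{9}$$
For compatible $G$, the mixture is a single classifier. This proves the remark after the theorem.

For general $\mathcal H$, let $k=k_n\to\infty$ slowly enough that $M_k\le n/2$ and $\log L_k=o(n)$. Build $\mathcal G_k$ from the inputs in one half of the sample. Run the rule above on the other half with $\zeta=1/n$. Then $\varepsilon\to0$ at a speed independent of $P$. All claims follow from (9), Lemma 3, and the uniform continuity of $G_\rho$ on bounded intervals. ∎

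### B.5 Proof of Theorem 10

*Part 1.* By (1), minimizing $-c_{P^\rho}(h)$ is equivalent to minimizing $R_P(h)-b(h)/2$. This quantity lies between $R_P(h)/2$ and $R_P(h)$, which gives the factor $2$.

*Part 2.* For $s\in\{\pm1\}$ and $j\in\{1,2\}$, let $P_{s,j}$ put mass $jr$ on $(x_0,s)$, mass $(3-j)r$ on $(x_{-s},-s)$, and mass $1-3r$ on $(x_s,s)$. The risk of $h_0$ is $jr$, that of the constant $s$ is $(3-j)r$, and that of the constant $-s$ is at least $1-3r\ge2r$. Thus $R^*=r$. If the claim fails, then at every rate the unique minimizer of the loss is $h_0$ when $j=1$ and the constant $s$ when $j=2$.

Split the loss into even and odd parts by writing
$$\Lambda(\sigma,\sigma,y)=e_\sigma+o_\sigma y\quad(\sigma=\pm1),\qquad \Lambda(h_0(x_0),0,y)=e_0+o_0y.$$
Let $\theta=1-2\rho$. Under $P_{s,j}^\rho$, the expected loss of $h_0$ minus that of the constant $s$ equals
$$jr\big[e_0-e_s+\theta s(o_0-o_s)\big]+(3-j)r\big[e_{-s}-e_s-\theta s(o_{-s}-o_s)\big].$$
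Summing over $s$ gives $r[\,jA+3(j-2)\theta B\,]$, where $A=2e_0-e_1-e_{-1}$ and $B=o_{-1}-o_1$. For $j=2$, the sum must be positive, so $A>0$. For $j=1$, it must be negative for every $\theta\in(0,1]$, and letting $\theta\to0$ gives $A\le0$. This is a contradiction. ∎

### B.6 Proof of Theorem 11

**Upper bounds.** Let $\tilde\eta=\eta+\rho\,(1-2\eta)$ be the noisy posterior. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. From the first, build $\mathcal G=\mathcal G_k$ and $\mathcal V=\mathcal V(\mathcal G)$. The verdicts of the members of $\mathcal V$ partition $\mathbb R^d$ into at most $K_k=3^{2^{2^{L_k}}}$ cells. Let $k=k_n\to\infty$ slowly enough that $M_k\le n'$ and $K_k=o(n)$.

For each part of the theorem, we define a clean target $\eta_\bullet$, a noisy target $\tilde\eta_\bullet$, an interval map $J$, and an estimate $\hat\eta$ computed from the second part of the sample.

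*Part 1.* Let $\eta_\bullet=\eta$ and $\tilde\eta_\bullet=\tilde\eta$. For $t\in[0,1]$, let $J(t)$ be the interval between $t$ and $t'=\operatorname{clip}\big(\frac{t-\bar\rho}{1-2\bar\rho}\big)$. Since $\eta-\frac12=(\tilde\eta-\frac12)/(1-2\rho(x))$, we have $\eta\in J(\tilde\eta)$.

If no clipping occurs, then $|t-t'|=\bar\rho|1-2t'|\le\bar\rho$. If clipping occurs, then $t$ is within $\bar\rho$ of $t'\in\{0,1\}$. Thus $J(t)$ has length at most $w=\bar\rho$. By Stone (1977), there is a $[0,1]$-valued estimator with $\mathbb E\int|\hat\eta-\tilde\eta|\,d\mu\to0$ for every distribution on $\mathbb R^d\times\{\pm1\}$.

*Part 2.* Let $\eta_\bullet$ and $\tilde\eta_\bullet$ be the cell averages of $\eta$ and $\tilde\eta$ under $\mu$. The inequalities $(1-\bar\rho)\eta\le\tilde\eta\le(1-\bar\rho)\eta+\bar\rho$ hold pointwise and are preserved by averaging. Hence $\eta_\bullet\in J(\tilde\eta_\bullet)$ for
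$$J(t)=\Big[\operatorname{clip}\Big(\frac{t-\bar\rho}{1-\bar\rho}\Big),\ \operatorname{clip}\Big(\frac t{1-\bar\rho}\Big)\Big],$$
which has length at most $w=\bar\rho/(1-\bar\rho)$.

Let $\hat\eta$ be the frequency of $+1$ in each cell, taken to be $0$ in empty cells. Given that a cell $A$ receives $n_A$ points, the mean squared error there is at most $1/(n_A+1)$. Also, $\mathbb E[1/(n_A+1)]\le1/(n'\mu(A))$. By Cauchy–Schwarz,
$$\mathbb E\int|\hat\eta-\tilde\eta_\bullet|\,d\mu\le\sum_A\sqrt{\mu(A)/n'}\le\sqrt{K_k/n'},$$
which tends to $0$ uniformly.

*The learner.* Let $\hat\mu$ be the empirical input distribution of the third part. Apply Lemma 13 to $\hat\mu$ and the intervals $J(\hat\eta(x))$. Let $\pi$ denote either of its two outputs, and let $C$ be the corresponding factor. Define
$$D=\int\operatorname{dist}\big(\eta_\bullet,J(\hat\eta)\big)\,d\hat\mu,\qquad \tau=\max_{h\in\mathcal V}\big|R_{(\hat\mu,\eta_\bullet)}(h)-R_P(h)\big| .$$

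The endpoints of $J$ are Lipschitz with constant $1/(1-2\bar\rho)$, so $\mathbb ED\to0$. For $h\in\mathcal V$, we have $R_P(h)=R_{(\mu,\eta_\bullet)}(h)$, because $h^U$ is constant on cells and $\ell$ is affine in its second argument. Hoeffding's inequality and $\log|\mathcal V|=o(n)$ then give $\mathbb E\tau\to0$. In part 2, both limits are uniform.

Projecting $\eta_\bullet$ onto the intervals changes each risk under $\hat\mu$ by at most $D$. Lemma 13 therefore yields
$$R_P(\pi)\le C\min_{g\in\mathcal G}R_P(g)+(1+C)(D+\tau).$$
Together with Lemma 3, this proves all four upper bounds.

**Lower bounds.** Both constructions use a fixed finite support on the segment from $x_0$ to $x_1$. Any two perturbation balls centered there intersect, so no classifier has both verdicts $+1$ and $-1$ on the support. Let $S(h)\in\{\pm1\}$ be a verdict that $h$ never gives there, with ties broken in a fixed way. Then
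$$R_P(h)\ge P(Y=S(h)).\tag{10}$$

*Part 1.* Let $w=\bar\rho$, and let $\mu$ be uniform on $\{x_0,x_1\}$. Listing values at $(x_0,x_1)$, define two instances:
$$P_{+1}:\ \eta=(w,1),\ \rho=(0,w);\qquad P_{-1}:\ \eta=(0,1-w),\ \rho=(w,0).$$
Both have noisy posterior $(w,1-w)$, so the output has the same law on both. Also, $P_s(Y=s)=(1+w)/2$, so $R^*_{P_s}\le(1-w)/2$.

For some $s$ and infinitely many $n$, we have $\Pr(S(\hat h_n)=s)\ge\frac12$. By (10), the risk under $P_s$ is then at least $(1+w)/2$ with probability at least $\frac12$, and it is always at least $(1-w)/2$. Its expectation is thus at least $\frac12$. Dividing by $(1-w)/2$ gives both lower bounds.

*Part 2.* Let $w=\bar\rho/(1-\bar\rho)$. Fix $n$, and let $\mu$ be uniform on $m$ points of the segment. For $s\in\{\pm1\}$, generate a random instance as follows. Give each point a deterministic clean label, chosen independently to be $s$ with probability $(1+w)/2$. Set the noise rate to $\bar\rho$ at points labeled $s$ and to $0$ elsewhere.

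At a point not seen before, the observed label equals $s$ with probability $(1-\bar\rho)(1+w)/2=\frac12$. Hence, given that no point is repeated, the sample has the same law for both values of $s$. A repetition has probability at most $n^2/m$. For some $s$, it follows that $\Pr(S(\hat h_n)=s)\ge\frac12-n^2/m$.

As $m\to\infty$, the fraction of points labeled $s$ converges in mean to $(1+w)/2$. For any $C\ge1$, (10) therefore gives, on average over the instance,
$$\mathbb E\big(R_P(\hat h_n)-CR_P^*\big)_+\ge\frac{1+w-C(1-w)}4-o(1),$$
$$\mathbb E\big[R_P(\hat h_n)-CR^*_P\big]\ge\frac{1-C(1-w)}2-o(1).$$
The suprema over instances are at least these averages. The leading terms do not depend on $n$, and they are positive for $C<(1+w)/(1-w)$ and $C<1/(1-w)$, respectively. This rules out uniform attainment of any smaller factor. ∎

## Appendix C: Derivation of the Optimal Guarantees

By Theorems 5 and 7, it suffices to check Definition 4.

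### C.1 Corollary 8, in Probability

Write $C=C(\rho)$ and $C'=C(\rho')$. Compatibility fails exactly when some choice of parameters has $\beta<\alpha/C'$ and $v>Cu$. Letting $\beta$ increase to $\alpha/C'$ shows that this happens exactly when
$$\delta+(1-\delta)\alpha/C'-C\big(\delta+(1-2\delta)\alpha\big)>0$$
for some $\alpha\in(0,\frac12]$. The left side is affine in $\alpha$ and nonpositive at $\alpha=0$. It therefore suffices to test $\alpha=\frac12$, which gives (5).

For $C=C'$, condition (5) reads $C^2-2\delta C-(1-\delta)\ge0$, that is, $C\ge\delta+\sqrt{1-\delta+\delta^2}$. This bound increases with $\delta$. The possible values of $\delta$ are $(0,\bar\rho]$ for $N=[0,\bar\rho]$ and $(0,\frac12)$ for $N=[0,\frac12)$, which gives the stated factors.

### C.2 Corollary 8, in Expectation

If $v\le u$, which includes the case $\beta=0$, take $q=0$. If $\alpha=\beta$, take $q=1$. Otherwise $s=v/u-1$ and $t=\alpha/\beta-1$ are positive, and (3) becomes
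$$qt\le C-1,\qquad(1-q)s\le C-1.$$
These inequalities have a solution exactly when $(C-1)(1/s+1/t)\ge1$. For fixed $t$,
$$s=\frac{\alpha}{\delta+(1-2\delta)\alpha}\cdot\frac{\delta-(1-2\delta)t}{1+t}.$$
This is largest at $\alpha=\frac12$, where the first fraction equals $1$. With $\alpha=\frac12$, substitute $z=\delta/t-(1-2\delta)$, which ranges over $(0,\infty)$. Then
$$\frac1s+\frac1t=\frac{2(1-\delta)+z+(1-\delta)/z}{\delta}\ge\frac{2(1-\delta)+2\sqrt{1-\delta}}{\delta},$$
with equality at $z=\sqrt{1-\delta}$. Weak compatibility is thus equivalent to
$$C\ge1+\frac{\delta}{2\sqrt{1-\delta}\,\big(1+\sqrt{1-\delta}\big)}=\frac12\Big(1+\frac1{\sqrt{1-\delta}}\Big)$$
for all possible $\delta$. This bound also increases with $\delta$, which gives the stated factors. ∎

### C.3 Corollary 9

*Part 1.* By (4), compatibility fails exactly when some choice of parameters satisfies $\alpha-\beta>a$ and $\delta\alpha-(1-\delta)(\alpha-\beta)>a$. The extreme case is $\alpha=\frac12$, with $\alpha-\beta$ decreasing to $a$. Failure therefore occurs exactly when $a<\delta/(4-2\delta)$ for some $\delta\in(0,\bar\rho]$.

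*Part 2.* We have $u\ge\delta$ and $u=\alpha+\delta(1-2\alpha)\ge\alpha$. By (4), $v\le u+\delta\alpha\le u+u^2$, so $q=0$ always satisfies (3).

*Part 3.* For small $\alpha>0$, take $\rho=0$, $\rho'=\delta=\alpha$, and $\beta=\alpha-\alpha^2/2$. Then $\alpha-\beta>\beta^2/9$. Since $u\le2\alpha$, identity (4) gives $v-u\ge\alpha^2/2\ge u^2/8>u^2/9$. Neither $q=0$ nor $q=1$ satisfies (3). ∎
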